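# Sharp Posterior Rates for Transformation Based Models with a Fixed Gaussian Process Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-linear latent variable model writes an observation as a random function of a uniform latent variable plus Gaussian noise. Known contraction rates for this model use a smooth Gaussian process with a random length scale, which is made to track the quantile function of the truth. We ask how regular the process has to be when nothing is rescaled. For $k$ latent variables, a Matérn prior of regularity $\alpha$ and positive $\beta$-Hölder densities on the $d$-dimensional torus, $k\le d$, we determine the posterior contraction rate, with upper and lower bounds that match up to logarithms. The rate is minimax on an explicit interval of values of $\alpha$. Exactly one value, $\alpha=k/d$, is minimax for every $\beta$. In particular, a Brownian transfer function is minimax for all $\beta\ge 1/2$ when $d=1$, for all $\beta$ when $d=2$, and for no $\beta$ when $d\ge3$. The main step is a sharp small ball estimate for the smoothed occupation measure of a Gaussian field.

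## 1 Introduction

Transformation based models generate data by passing simple latent variables through an unknown map. In the non-linear latent variable model (NL-LVM) of Kundu and Dunson (2014),

$$
Y_i=\mu(\eta_i)+\epsilon_i,\qquad \eta_i\sim \mathrm U([0,1]^k),\qquad \epsilon_i\sim N(0,\sigma^2I_d), \tag{1.1}
$$

and the transfer function $\mu:[0,1]^k\to\mathbb R^d$ receives a Gaussian process (GP) prior. This is a version of the GP latent variable model of Lawrence (2005).

For $k=d=1$, contraction rates were studied by Pati, Bhattacharya and Dunson (2011), Zhou et al. (2017) and Plummer et al. (2020). The last two papers give the rate $n^{-\beta/(2\beta+1)}$, up to logarithms, for a smooth GP with a hyperprior on its length scale. They bound the prior mass near the true density by the mass of one supremum norm ball around a quantile function. For $k=1$ and general $d$, Kwon and Chae (2024) obtained the near-minimax rate for a sieve maximum likelihood estimator, based on a network whose width depends on $\beta$. We know of no lower bounds for the GP posterior, and of no rates for it when $k<d$.

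Our question is how regular the GP should be if it is held fixed. When a GP models a regression function or a log-density, its regularity must match that of the truth (van der Vaart and van Zanten, 2008; Castillo, 2008). A Brownian log-density, for example, gives the rate $n^{-1/4}$ however smooth the truth is. Adaptation is usually obtained by randomizing a length scale or a grid size (van der Vaart and van Zanten, 2009; de Jonge and van Zanten, 2010).

Model (1.1) is different, because its likelihood sees $\mu$ only through the law of $\mu(\eta)$, the *occupation measure* of $\mu$. Very many functions have nearly the same occupation measure, and a single ball around a quantile function ignores almost all of them. Moreover, rougher paths have smoother occupation densities, a principle due to Berman (see Geman and Horowitz, 1980). It is therefore not clear in which direction the regularity of the prior acts.

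*A summary of our contributions.* We find the prior mass of small neighbourhoods of a smooth density, and from it the contraction rate, for all $k\le d$ and all Matérn priors. A prior can fail by being too smooth, because its paths cannot fill space cheaply. It can also fail by being too rough, because its occupation density is then smoother than the truth. Between these failures lies an interval of minimax priors, which always contains $\alpha=k/d$. No hyperprior is used other than the usual one on $\sigma$.

Two ideas are borrowed. The first is the iterative deconvolution of Kruijer, Rousseau and van der Vaart (2010), which Plummer et al. also use. The second is the degree argument by which Bondarenko, Radchenko and Viazovska (2013) constructed spherical designs. Deterministic curves that integrate polynomials exactly have been built by Ehler et al. (2021), Ehler and Gröchenig (2023) and Ehler (2026), the last by a degree argument as well. We need the probability that a Gaussian field nearly has such a property, and we obtain it by applying the degree argument at every scale of the field.

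Section 2 describes the model and its approximation properties. Section 3 states the main theorems, and §4 draws the consequences for the choice of prior. Full proofs are in the appendices.

### 1.1 Notation

Let $I=[0,1]^k$ and $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with $1\le k\le d$. We write $\phi_\sigma$ for the density of $N(0,\sigma^2I_d)$ modulo $1$, and $d_H$ for the Hellinger distance. Hölder and Sobolev spaces are denoted by $C^\beta$ and $H^s$, and Fourier transforms by a hat. Densities are identified with measures. The symbol $\lesssim$ means inequality up to a constant.

Let $\mathcal T_K$ be the space of real trigonometric polynomials on $\mathbb T^d$ with frequencies $|\xi|_\infty\le K$. For a signed measure $\lambda$ of total mass zero, put

$$
\|\lambda\|_{(K)}=\sup\Big\{\int p\,d\lambda:\ p\in\mathcal T_K,\ \|\nabla p\|_1\le1\Big\}.
$$

This seminorm increases with $K$.

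## 2 A periodic transformation based model

### 2.1 The NL-LVM on the torus

A density with bounded logarithm on a cube, extended by zero, jumps at the boundary. The error that a Gaussian kernel makes at a jump is unrelated to the transfer function. We remove it by observing (1.1) modulo $1$. If $\nu_\mu$ is the law of $\mu(\eta)$ modulo $1$, an observation then has density

$$
f_{\mu,\sigma}(y)=\int_I\phi_\sigma(y-\mu(x))\,dx=\phi_\sigma*\nu_\mu(y),\qquad y\in\mathbb T^d .
$$

No periodicity is imposed on $\mu$.

### 2.2 Assumption on the true density

The data $Y^{(n)}=(Y_1,\dots,Y_n)$ are independent with density $f_0$.

**Assumption F.** The density $f_0$ is strictly positive and belongs to $C^\beta(\mathbb T^d)$, where $\beta>0$ is not an integer.

Integer values of $\beta$ are discussed in Remark 3.1.

### 2.3 Approximation properties

The first proposition gives a transfer function of controlled norm whose occupation measure resembles a given density. It takes the place of the quantile function.

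**Proposition 2.1.** *Let $\beta>0$ be a non-integer, and let $g$ be a density with $g\ge1/B$ and $\|g\|_{C^\beta}\le B$. The following hold for large $K$, with constants that depend on $g$ only through $B$.*

*(a) There is a smooth $\mu:I\to\mathbb R^d$ such that, for each fixed $\kappa\ge1$,*

$$
\|\nu_\mu-g\|_{(K)}\lesssim K^{-\beta-1},\qquad \mathrm{Lip}(\mu)\le K^{d/k-1}\log^CK,\qquad \|\mu\|_{H^\kappa}\le K^{\kappa d/k-\min(\kappa,\beta+1)}\log^CK .
$$

*(b) If $k=1$ and $1/d<\kappa<1$, there is a $\mu$ with*

$$
\|\nu_\mu-g\|_{(K)}\lesssim K^{-1},\qquad \mathrm{Lip}(\mu)\lesssim K^{d-1},\qquad \|\mu\|_{H^\kappa}\lesssim K^{\kappa d-1}.
$$

The second proposition shows that a discrepancy $t$ can be removed by a displacement of size $O(t)$. The displacement comes from a short list, which depends only on a coarse description of the function.

**Proposition 2.2.** *For each $B\ge1$ there are $M\ge1$ and $c_0>0$ with the following property. Let $g$ be a density with $1/B\le g\le B$, let $K\ge2$ and let $0<t\le c_0/K$. Divide $I$ into cubes $Q$ of side $h$, and fix points $y_Q\in\mathbb R^d$. Then there is a finite set $\mathcal V$ of smooth functions supported in $I$, with*

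$$
\log|\mathcal V|\lesssim K^d\log K,\qquad \|\partial^mv\|_\infty\le C_m\,t\,h^{-|m|}\quad\text{for all }v\in\mathcal V\text{ and all multi-indices }m, \tag{2.1}
$$

*such that for every continuous $w:I\to\mathbb R^d$ satisfying*

$$
|w-y_Q|\le c_0/K\ \text{ on each }Q,\qquad \|\nu_w-g\|_{(MK)}\le t, \tag{2.2}
$$

*some $v\in\mathcal V$ has $\|\nu_{w+v}-g\|_{(K)}\le K^{-\beta-1}$.*

The proofs are in §A.2 and §A.3.

## 3 Posterior inference with a fixed prior

Let $\Pi$ be the law of $f_{\mu,\sigma}$ under the following priors.

**Assumption P1.** The coordinates of $\mu$ are independent centred stationary Gaussian fields with a common spectral density $S(\omega)\asymp(1+|\omega|)^{-2\alpha-k}$, where $\alpha>0$.

**Assumption P2.** The scale $\sigma$ is independent of $\mu$, and $\sigma^d$ has an inverse gamma distribution.

Assumption P1 covers the Matérn field of regularity $\alpha$ with any fixed amplitude and length scale. For $d=1$, Assumption P2 is the prior of Plummer et al. (2020). Define

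$$
s=\alpha+\frac k2,\qquad s_*=\operatorname{median}\{1,\ s,\ \beta+1\},\qquad
D=\max\Big\{d,\ \ \frac k\alpha-2\beta,\ \ d+2\Big(\frac{\alpha d}k-s_*\Big)\Big\}. \tag{3.1}
$$

The number $D$ will play the role of the dimension. Its third term also equals $2sd/k-2s_*$.

### 3.1 Prior mass of small neighbourhoods

**Theorem 3.1.** *Assume P1 and P2.*

*(a) For every $f_0$ satisfying F there is a $C$ such that, for all small $\epsilon$,*

$$
\Pi(\|f-f_0\|_\infty\le\epsilon)\ge\exp\{-\epsilon^{-D/\beta}\log^{C}(1/\epsilon)\}.
$$

*(b) There are an $f_0$ satisfying F and a $C$ such that, for all small $\epsilon$,*

$$
\Pi(\|f-f_0\|_1\le\epsilon)\le\exp\{-\epsilon^{-D/\beta}\log^{-C}(1/\epsilon)\}.
$$

*Part (b) holds for any prior on $\sigma$ that is independent of $\mu$.*

We outline the argument, ignoring logarithms. The full proof is in §A.4 and §A.5.

For (a), take $\sigma=\epsilon^{1/\beta}$. About $\sigma^{-d}$ Fourier coefficients of $\nu_\mu$ must be prescribed. If $\alpha\ge k/d$, we can afford to confine $\mu$ to a tube of radius at most $\sigma$ around the map of Proposition 2.1. A path in this tube may fit $f_0$ poorly, but Proposition 2.2 moves it to a good path by one of $\exp(\sigma^{-d})$ shifts. The Cameron–Martin theorem then bounds the mass of the good paths.

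If $\alpha<k/d$, even this tube is too expensive. We reveal the field one frequency band at a time. On average, a band of amplitude $r$ convolves the occupation measure with a Gaussian kernel, and we anticipate this by deconvolving the target. The fluctuation about the average is only $r^{1+\gamma}$, where $\gamma=(k/\alpha-d)/2>0$. A small independent part of the field, kept in reserve, removes the error before the next band is revealed.

For (b), the first term of $D$ comes from a packing argument and the second from Gaussian concentration. The third comes from the entropy of Sobolev balls and from the size of the range of a Sobolev map.

### 3.2 Posterior contraction results

**Theorem 3.2.** *Assume P1 and P2, and let*

$$
\epsilon_n=n^{-\beta/(2\beta+D)}.
$$

*(a) For every $f_0$ satisfying F there is a $C$ such that*

$$
\mathbb E_{f_0}\Pi\{d_H(f,f_0)>\epsilon_n\log^Cn\mid Y^{(n)}\}\to0.
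$$

*(b) There are an $f_0$ satisfying F and a $C$ such that*

$$
\mathbb E_{f_0}\Pi\{d_H(f,f_0)\le\epsilon_n\log^{-C}n\mid Y^{(n)}\}\to0.
$$

The proof is in §A.6. The density in (b) does not depend on $n$, and the conclusion holds along the full sequence.

**Remark 3.1.** The exponent $\beta/(2\beta+D)$ is continuous in $\beta$. For integer $\beta$, apply (a) with a slightly smaller smoothness and (b) with a slightly larger one. The theorem then holds with $n^{\pm\delta}$, for any $\delta>0$, in place of the logarithms.

## 4 Choice of the prior regularity

Call the prior *optimal for $\beta$* if $\epsilon_n$ is the minimax rate $n^{-\beta/(2\beta+d)}$, that is, if $D=d$.

**Corollary 4.1.** *The prior is optimal for $\beta$ if and only if*

$$
\frac k{2\beta+d}\ \le\ \alpha\ \le\ \frac kd\,\operatorname{median}\Big\{1,\ \frac{kd}{2(d-k)},\ \beta+1\Big\},
$$

*where the middle entry is $+\infty$ when $k=d$. It is optimal for every $\beta$ if and only if $\alpha=k/d$.*

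In the univariate case $k=d=1$, the rate is

$$
\epsilon_n=\begin{cases}n^{-\alpha\beta},&\alpha<1/(2\beta+1),\\ n^{-\beta/(2\beta+1)},&1/(2\beta+1)\le\alpha\le\beta+1,\\ n^{-\beta/(2\alpha-1)},&\alpha>\beta+1.\end{cases}
$$

So the regularity $\beta+1$ of the quantile function is only the right endpoint of the optimal interval. With one latent variable and $d\ge2$, no prior with $\alpha>1/d$ is optimal for any $\beta$. This includes the common choices $\alpha=3/2$ and $\alpha=5/2$.

**Corollary 4.2.** *Let $k=1$, let $\mu$ be a Brownian motion in $\mathbb R^d$ started from $N(0,I_d)$, and assume P2. Then Theorems 3.1 and 3.2 hold with $D=\max\{d,\ 2-2\beta,\ 2d-2\}$. This prior is optimal exactly when $d=1$ and $\beta\ge1/2$, or when $d=2$.*

**Remark 4.1.** For $d=1$, the quantile function argument uses a ball of radius $\sigma^{\beta+1}$. Its Brownian probability is at most $\exp(-c\sigma^{-2\beta-2})$, so that argument gives at best $n^{-\beta/(4\beta+2)}$. For $\beta\ge1/2$ this is the square root of the true rate.

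## 5 Conclusion

We have determined the worst-case contraction exponent of the periodic NL-LVM for every Matérn prior and every latent dimension $k\le d$. The non-identifiability of the transfer function improves the rate by a power of $n$, and it lets the single prior $\alpha=k/d$ adapt to all smoothness levels. Our results do not cover $k>d$ or densities on $\mathbb R^d$ with vanishing tails, and they do not identify the logarithmic factors.

## Appendix A. Proofs of the main results

### A.1 Conventions

The field in P1 is denoted by $W$. The constants $c,C>0$ may change from line to line. They never depend on $K,t,h,\sigma,n$ or on a scale index $j$. Facts (G1)–(G5) and Lemmas B.1 and B.2 are in Appendix B. We use Bernstein's inequalities for trigonometric polynomials freely. By Plancherel's theorem, the functions in (2.1) satisfy

$$
\int|\hat v(\omega)|^2(h^{-1}+|\omega|)^{2s}\,d\omega\lesssim t^2h^{-2s}. \tag{A.1}
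$$

### A.2 Proof of Proposition 2.1

There is a map $T(y)=y+u(y)$, with $u$ periodic and $\|u\|_{C^{\beta+1}}\le C(B)$, that pushes the uniform law on $\mathbb T^d$ to $g$. This is the regularity theorem for periodic optimal transport (Cordero-Erausquin, 1999). The uniform bound is stated in Manole et al. (2024, §2.2).

**Part (a).** We first show that for each integer $b\ge2$ there is an integer $d\times k$ matrix $A$ with

$$
\|A\|\lesssim b^{d-k},\qquad A^{\top}\zeta\ne0\quad\text{for all }\zeta\in\mathbb Z^d\text{ with }0<|\zeta|_\infty<b^k. \tag{A.2}
$$

For $0\le j<k$, let $q_j$ be the monic polynomial whose roots are the $k-1$ integers in $\{0,\dots,d-1\}\setminus[j,j+d-k]$. Put $A_{ij}=b^{i-j}q_j(i)$ for $0\le i<d$. (For $k=1$ this is the Korobov vector.) The entries vanish unless $0\le i-j\le d-k$, so they are integers of the required size.

Since $q_j(i)=0$ for $i<j$ and $q_j(j)\ne0$, the $q_j$ span the polynomials of degree less than $k$. Hence $A^\top\zeta=0$ implies that $\sum_i\zeta_iz^i$ vanishes to order $k$ at $b$. It is then divisible by $(z-b)^k$ in $\mathbb Z[z]$, so its lowest non-zero coefficient is a multiple of $b^k$. This proves (A.2).

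Let $u_K$ be a smooth Fourier truncation of $u$, with coordinates in $\mathcal T_K$. Summing over dyadic blocks gives

$$
\|u-u_K\|_\infty\lesssim K^{-\beta-1},\qquad \|u_K\|_{C^1}\lesssim1,\qquad \|u_K\|_{H^\kappa}\lesssim K^{(\kappa-\beta-1)_+}\log K .
$$

Put $T_K(y)=y+u_K(y)$, take $b=\lceil(K\log^2K)^{1/k}\rceil$, and define $\mu(x)=T_K(Ax)$. Then $\mathrm{Lip}(\mu)\lesssim\|A\|\le K^{d/k-1}\log^CK$. By (A.2), the frequencies $A^\top\xi$ with $|\xi|_\infty\le K$ are distinct. Parseval's identity therefore gives

$$
\|\mu\|_{H^\kappa}\lesssim\|A\|+\|A\|^\kappa\|u_K\|_{H^\kappa},
$$

which is the stated bound.

Let $g'$ be the image of the uniform law under $T_K$. Lemma B.1(ii) gives $\|g'-g\|_{(K)}\lesssim K^{-\beta-1}$. It remains to compare $\nu_\mu$ with $g'$.

On the complex strip $|\operatorname{Im}z|_\infty\le1/K$, Bernstein's inequality bounds $\nabla u_K$ by a constant, so $|\operatorname{Im}T_K|\lesssim1/K$. For $|\xi|_\infty\le K$, the periodic function $E_\xi=\exp(2\pi\mathrm i\,\xi\cdot T_K)$ is thus bounded by a constant on the strip. It follows that $|\hat E_\xi(\zeta)|\lesssim e^{-2\pi|\zeta|_1/K}$. By (A.2),

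$$
\Big|\int_IE_\xi(Ax)\,dx-\int_{\mathbb T^d}E_\xi\Big|\le\sum_{|\zeta|_\infty\ge b^k}|\hat E_\xi(\zeta)|\lesssim K^de^{-\pi\log^2K}.
$$

Since $|\hat p(\xi)|\le\|\nabla p\|_1$ for $\xi\ne0$, the quantity $\|\nu_\mu-g'\|_{(K)}$ decays faster than any power of $K$.

**Part (b).** The Hilbert curve $\mathcal H:[0,1]\to[0,1]^d$ is measure preserving and $1/d$-Hölder. So $T\circ\mathcal H$ is $1/d$-Hölder and has occupation measure $g$. Extend it to a compactly supported Hölder function on $\mathbb R$, and let $\mu$ be its smooth truncation at frequency $K^d$. The dyadic block at frequency $2^i$ has supremum norm and $L^2$ norm $O(2^{-i/d})$. Summing over blocks gives the Lipschitz and Sobolev bounds, and also $\|\mu-T\circ\mathcal H\|_\infty\lesssim1/K$. Lemma B.1(ii) completes the proof. ∎

### A.3 Proof of Proposition 2.2

Take $M$ from Lemma B.1(iv). Let $\mathcal B$ be the finite-dimensional convex body of mean-zero $p\in\mathcal T_K$ with $\|\nabla p\|_1\le1$. Fix a smooth $\chi\ge0$ supported in the interior of $I$ with $\int\chi=1$. Let $\chi_Q$ be its copy on $Q$, so that $\int\chi_Q=h^k$.

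Put $\Psi(a)=a^2/(1+a)$, which is convex and increasing on $[0,\infty)$, and let $c_1=\Psi(1/(8B))$. For $p\in\mathcal B$ define

$$
v_p(x)=\frac{4t}{c_1}\sum_Q\chi_Q(x)\,\frac{\nabla p(y_Q)}{1+|\nabla p(y_Q)|}.
$$

These functions obey the derivative bounds in (2.1), and they do not depend on $w$.

Let $w$ satisfy (2.2), and let $\|\nabla p\|_1=1$. For $x\in Q$ and $\theta\in[0,1]$, both $y_Q$ and $w(x)+\theta v_p(x)$ lie within $Cc_0/K$ of $w(x)$. For small $c_0$ this distance is at most $1/K$. Parts (i) and (iii) of Lemma B.1 and the bound $\|\nabla^2p\|_1\lesssim K$ give

$$
\sum_Q\int_Q|\nabla p(w+\theta v_p)-\nabla p(y_Q)|\,dx\lesssim\frac{c_0}K\int(\nabla^2p)^*\,d\nu_w\lesssim c_0. \tag{A.3}
$$

Taking $\theta=0$ and using Lemma B.1(iv), we get $\sum_Qh^k|\nabla p(y_Q)|\ge1/(8B)$ for small $c_0$. Now integrate the derivative of $p(w+\theta v_p)$ over $\theta\in[0,1]$. By (A.3) and Jensen's inequality,

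$$
\int p\,d(\nu_{w+v_p}-\nu_w)\ge\frac{4t}{c_1}\Big\{\sum_Qh^k\Psi(|\nabla p(y_Q)|)-Cc_0\Big\}\ge2t,
$$

after decreasing $c_0$ once more. By (2.2), it follows that $\int p\,d(\nu_{w+v_p}-g)\ge t>0$.

Let $\Phi(p)$ be the Fourier projection of $\nu_{w+v_p}-g$ on the mean-zero part of $\mathcal T_K$. The map $\Phi$ is continuous, and we have shown that $\langle\Phi(p),p\rangle>0$ on $\partial\mathcal B$. By Brouwer's theorem it has a zero $p\in\mathcal B$. For this $p$ we have $\|\nu_{w+v_p}-g\|_{(K)}=0$.

Finally, $\|\nabla q\|_\infty\lesssim K^d\|\nabla q\|_1$ on $\mathcal T_K$. Using this twice,

$$
\|\nu_{w+v_p}-\nu_{w+v_{p'}}\|_{(K)}\lesssim K^d\|v_p-v_{p'}\|_\infty\lesssim K^{2d}\|\nabla(p-p')\|_1 .
$$

Let $\mathcal V$ consist of the $v_{p'}$ with $p'$ in a minimal $cK^{-2d-\beta-1}$-net of $\mathcal B$. As $\mathcal B$ has dimension $O(K^d)$, we have $\log|\mathcal V|\lesssim K^d\log K$. ∎

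### A.4 Proof of Theorem 3.1(a)

Fix a small $\sigma$ and put $\ell=\log(1/\sigma)$. Let $g_r$ be the densities of Lemma B.2. For small $r$ they satisfy the hypotheses of both propositions with a single $B$. Define

$$
\mathcal G=\{w:\ \|\nu_w-g_\sigma\|_{(\ell/\sigma)}\le\sigma^{\beta+1}\}.
$$

For $w\in\mathcal G$, Lemmas B.1(v) and B.2 give $\|f_{w,\sigma}-f_0\|_\infty\lesssim\sigma^\beta$. Since $\|\partial_\sigma\phi_\sigma\|_\infty\lesssim\sigma^{-d-1}$, the same bound holds for every noise scale in $[\sigma,\sigma+\sigma^{d+\beta+1}]$. This interval has prior mass at least $\exp(-C\sigma^{-d})$. It therefore suffices to prove

$$
P(W\in\mathcal G)\ge\exp(-\ell^C\sigma^{-D}). \tag{A.4}
$$

#### The case $\alpha\ge k/d$

Put $\theta=\min(s_*,\alpha d/k)\ge1$, so that $D=2sd/k-2\theta$. Let $K=\ell/\sigma$ and $K'=\ell K$.

Apply Proposition 2.1 to $g_\sigma$ and $K'$ with $\kappa=s$. We use part (a) if $s\ge1$. If $s<1$, then $k=1$ and $s>1/d$, and we use part (b). This gives $\mu_0$ with

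$$
\|\nu_{\mu_0}-g_\sigma\|_{(K')}\lesssim K'^{-s_*},\qquad \|\mu_0\|_{H^s}^2\le\ell^CK^{D}.
$$

By (G2), the event $E=\{\|W\|_\infty\le K'^{-\theta}\}$ has probability at least $\exp(-CK'^d)$. On $E$, parts (ii) and (iii) of Lemma B.1 give

$$
\|\nu_{\mu_0+W}-g_\sigma\|_{(K')}\le t:=CK'^{-\theta}=o(1/K).
$$

Take $1/h=\lceil K'(1+\mathrm{Lip}(\mu_0))\rceil\le\ell^CK^{d/k}$, and let $y_Q$ be the value of $\mu_0$ at the centre of $Q$. For small $\sigma$, the function $\mu_0+W$ satisfies (2.2) on $E$. So on $E$ we have $W+\mu_0+v\in\mathcal G$ for some $v\in\mathcal V$. By (A.1),

$$
\|\mu_0+v\|_{H^s}^2\lesssim\ell^CK^D+t^2h^{-2s}\le\ell^CK^D.
$$

Now (G1) gives (A.4).

#### The case $\alpha<k/d$

Here $\alpha<1$. Put $\gamma=(k/\alpha-d)/2>0$ and $\vartheta=\min(\beta,\gamma)$, so that $D=k/\alpha-2\vartheta$.

**Step 1: decomposition of the field.** For $0\le j\le J$ let

$$
r_j=2^{J-j}\sigma,\qquad K_j=\ell/r_j,\qquad 1/h_j=\lceil(\ell^3K_j)^{1/\alpha}\rceil .
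$$

Here $J$ is the largest integer for which $r_0^\vartheta\le\ell^{-2d-6}$. For small $\sigma$ we have $1\le J\le2\ell$ and $\ell\le K_0\le\ell^C$.

For $1\le j\le J$, let $Z_j$ have spectral density $S_j=\min(S,h_j^{2s})/(2J)$. These fields are the reserves. The remaining density $S-\sum_jS_j$ lies between $S/2$ and $S$. Cut it at the radii $|\omega|=r_j^{-1/\alpha}$, $0\le j<J$, and let $X_0,\dots,X_J$ be fields with the resulting spectral densities, in order of increasing frequency. Taking all these fields independent, we may write

$$
W=X_0+U_1+\dots+U_J,\qquad U_j=X_j+Z_j.
$$

The coordinate variance $\tau_j^2$ of $U_j$ and the spectral densities satisfy

$$
\tau_j\asymp r_j,\qquad \sup S_{U_j}\lesssim r_j^{2+k/\alpha},\qquad \int S_j\lesssim h_j^{2\alpha}. \tag{A.5}
$$

Let $\rho_j^2=\sigma^2+\sum_{i>j}\tau_i^2$, so that $\rho_j\lesssim r_j$. Let $\mu_0$ be given by Proposition 2.1(a) for $g_{\rho_0}$ and $K_0$. Then $\|\mu_0\|_{H^s}\lesssim\|\mu_0\|_{H^{\max(s,1)}}\le\ell^C$. Write

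$$
[w]=\sup_{x,x'\in I}\frac{|w(x)-w(x')|}{(|x-x'|+h_J)^\alpha}.
$$

Call $w$ *$j$-good* if

$$
\|\nu_w-g_{\rho_j}\|_{(K_j)}\le r_j^{\beta+1}\qquad\text{and}\qquad[w-\mu_0]\le3(j+1)\ell .
$$

Every $J$-good function belongs to $\mathcal G$.

By parts (ii) and (iii) of Lemma B.1, $\mu_0+X_0$ is $0$-good whenever $\|X_0\|_\infty\le K_0^{-\beta-1}$ and $[X_0]\le\ell$. These two events are symmetric and convex, so they are positively correlated (Royen, 2014). By (G2) and (G5),

$$
P(\mu_0+X_0\text{ is $0$-good})\ge\exp(-\ell^C). \tag{A.6}
$$

In Steps 2 and 3, fix $j\ge1$ and a $(j-1)$-good function $w$. Put $K=K_j$, $r=r_j$, $h=h_j$ and $t=\ell^{2d+1}r^{1+\vartheta}$. By the choice of $J$,

$$
t\le1/(\ell^4K). \tag{A.7}
$$

**Step 2: the discrepancy created by one band.** We claim that

$$
P\big(\|\nu_{w+U_j}-g_{\rho_j}\|_{(MK)}>t\big)\le e^{-c\ell^2}. \tag{A.8}
$$

The mean of $\nu_{w+U_j}$ is $\phi_{\tau_j}*\nu_w$. Since $\tau_jK_{j-1}\gtrsim\ell$ and $\tau_j^2=\rho_{j-1}^2-\rho_j^2$, Lemmas B.1(v) and B.2 give

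$$
\|\phi_{\tau_j}*\nu_w-g_{\rho_j}\|_{(MK)}\le\|\phi_{\tau_j}*(\nu_w-g_{\rho_{j-1}})\|_{(MK)}+\|\phi_{\tau_j}*g_{\rho_{j-1}}-g_{\rho_j}\|_{(MK)}\lesssim r^{\beta+1}=o(t).
$$

To bound the fluctuation $\lambda=\nu_{w+U_j}-\phi_{\tau_j}*\nu_w$, let

$$
G(y)=\sum_{0<|\xi|_\infty\le MK}\frac{e^{2\pi\mathrm i\xi\cdot y}}{4\pi^2|\xi|^2}.
$$

For $p\in\mathcal T_{MK}$ we have $\int p\,d\lambda=\int\nabla p\cdot(\nabla G*\lambda)$. Hence $\|\lambda\|_{(MK)}\le\|\nabla G*\lambda\|_\infty$. This supremum is at most twice the maximum over a grid of $O(K^d)$ points.

Fix a grid point $y$ and a coordinate $i$. Then $\partial_iG*\lambda(y)=F(U_j)-\mathbb EF(U_j)$, where

$$
F(u)=\int_I\partial_iG(y-w(x)-u(x))\,dx .
$$

By Lemma B.1(iii), $\Gamma_{K/2}(\nu_w)\lesssim1$. On the convex set $\mathcal C=\{\|u\|_\infty\le\ell^2/K\}$ we therefore have $\Gamma_{MK}(\nu_{w+u})\lesssim\ell^{2d}$. By Lemma B.1(i), the squared norm of the $L^2(I)$-gradient of $F$ at $u\in\mathcal C$ is

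$$
\int|\nabla\partial_iG(y-\cdot)|^2\,d\nu_{w+u}\lesssim\ell^{2d}\|\nabla\partial_iG\|_2^2\lesssim\ell^{2d}K^d .
$$

Extend $F|_{\mathcal C}$ to a function $\tilde F$ on $L^2(I)$ with the same Lipschitz constant and with $|\tilde F|\le\|\nabla G\|_\infty\lesssim K^d$. By (G5), $P(U_j\notin\mathcal C)\le e^{-c\ell^2}$. So $F(U_j)=\tilde F(U_j)$ outside an event of that probability, and the two means differ by at most $e^{-c\ell^2}$.

Apply (G4) to $\tilde F$, using (A.5). With probability at least $1-e^{-c\ell^2}$,

$$
|F(U_j)-\mathbb EF(U_j)|\lesssim\ell^{1+d}K^{d/2}r^{1+k/(2\alpha)}=\ell^{1+3d/2}r^{1+\gamma}=o(t).
$$

A union bound over the grid and the coordinates proves (A.8).

**Step 3: correction by the reserve.** Let $E$ be the event that

$$
\|\nu_{w+U_j}-g_{\rho_j}\|_{(MK)}\le t,\qquad[X_j]\le\ell,\qquad[Z_j]\le\ell,\qquad\|Z_j\|_\infty\le\ell h^\alpha .
$$

By (A.8) and (G5), $P(E)\ge1/2$.

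Condition on $X_j$, and let $y_Q$ be the value of $w+X_j$ at the centre of each cube $Q$ of side $h$. By (A.7), Proposition 2.2 applies with $g=g_{\rho_j}$. It provides a set $\mathcal V$ that does not depend on $Z_j$. On $E$, the difference $w+U_j-y_Q$ on $Q$ is the sum of three terms:

- The oscillation of $w-\mu_0+X_j$ is $O(\ell^2h^\alpha)=O(1/(\ell K))$.
- The oscillation of $\mu_0$ is at most $K^{d/k-1-1/\alpha}\log^CK=o(1/K)$, because $1/\alpha>d/k$.
- The reserve satisfies $\|Z_j\|_\infty\le1/(\ell^2K)$.

Thus $w+U_j$ satisfies (2.2) on $E$. Every $v\in\mathcal V$ has $[v]\lesssim th^{-\alpha}\lesssim1/\ell$, by (2.1) and (A.7). So on $E$ there is a $v\in\mathcal V$ for which $w+U_j+v$ is $j$-good.

Since $1/S_j\lesssim J(h^{-1}+|\omega|)^{2s}$, (A.1) gives

$$
\|v\|_{Z_j}^2\lesssim Jt^2h^{-2s}\le\ell^Cr^{2\vartheta-k/\alpha}=\ell^Cr^{-D}.
$$

Also $\log|\mathcal V|\le\ell^Cr^{-d}\le\ell^Cr^{-D}$. Apply (G1) to $Z_j$, and then average over $X_j$ with Jensen's inequality. This yields

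$$
P(w+U_j\text{ is $j$-good})\ge\mathbb E\big[P(E\mid X_j)^2\big]e^{-\ell^Cr^{-D}}\ge\tfrac14e^{-\ell^Cr_j^{-D}}. \tag{A.9}
$$

**Step 4: conclusion.** The bound (A.9) is uniform in $j$ and in the $(j-1)$-good function $w$. By independence, we may multiply (A.6) and the $J\le2\ell$ bounds (A.9). This gives $P(\mu_0+W\in\mathcal G)\ge\exp(-\ell^C\sigma^{-D})$. One more use of (G1), with the single shift $\mu_0$, gives (A.4). ∎

### A.5 Proof of Theorem 3.1(b)

**Construction of $f_0$.** For a large integer $j$ put

$$
K=2^j,\qquad N=K^d,\qquad\delta=\delta_j=\frac{K^{-\beta}}{20j^2},\qquad r=\frac jK .
$$

Let $\Xi_j=\{K+1,\dots,2K\}^d$, and let $\mathcal P_j$ be the span of the functions $\cos(2\pi\xi\cdot y)$, $\xi\in\Xi_j$. Define the seminorm

$$
|f|_j=\sup\Big\{\int pf:\ p\in\mathcal P_j,\ \|p\|_\infty\le1\Big\}\le\|f\|_1.
$$

For $\zeta\in\{-1,1\}^{\Xi_j}$ let

$$
\psi_\zeta(y)=\frac{K^{-\beta}}{j\sqrt N}\sum_{\xi\in\Xi_j}\zeta_\xi\cos(2\pi\xi\cdot y).
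$$

By Hoeffding's inequality on a grid of $O(N)$ points, at least half of all sign vectors have $\|\psi_\zeta\|_\infty\le K^{-\beta}$. A Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of the sign vectors. So we can choose at least $e^{N/8}/2$ vectors that obey this supremum bound and have mutual Hamming distances at least $N/4$. For two of them,

$$
|\psi_\zeta-\psi_{\zeta'}|_j\ge\frac{\|\psi_\zeta-\psi_{\zeta'}\|_2^2}{2K^{-\beta}}\ge5\delta .
$$

The corresponding sets $\mathcal A_\zeta=\{f:|f-\psi_\zeta|_j\le\delta\}$ are therefore disjoint. Let $\mathcal A^{(j)}$ be one of least prior mass, and let $\psi^{(j)}$ be its centre.

Fix a strictly positive trigonometric polynomial density $f_*$ with $\hat f_*(e_i)\ge1-1/(64d)$ for each coordinate vector $e_i$. A Fejér kernel of high degree, mixed with a small constant, will do. Put

$$
f_0=f_*+\sum_{j\ge j_0}\psi^{(j)},
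$$

where $j_0$ is so large that $f_0>0$ and $2^{j_0}$ exceeds the degree of $f_*$. The block $\psi^{(j)}$ has degree at most $2^{j+1}$ and supremum norm at most $2^{-j\beta}$. Since $\beta$ is not an integer, $f_0\in C^\beta$.

The blocks have disjoint spectra, so $\mathcal N_j:=\{\|f-f_0\|_1\le\delta_j\}$ is contained in $\mathcal A^{(j)}$. We show that

$$
\Pi(\mathcal N_j)\le\exp(-K^Dj^{-C}) \tag{A.10}
$$

for all large $j$. The theorem follows on choosing $j$ with $\delta_{j+1}<\epsilon\le\delta_j$.

We will use the test function $p=K^\beta\psi^{(j)}$. It satisfies $\|p\|_\infty\le1$ and

$$
\int pf\ge9\delta\quad\text{for }f\in\mathcal N_j,\qquad \|\phi_\tau*p\|_\infty\le2Ne^{-2\pi^2\tau^2K^2}\le\delta\quad\text{for }\tau\gtrsim r. \tag{A.11}
$$

**Case 1: $D=d$.** Disjointness gives $\Pi(\mathcal A^{(j)})\le2e^{-N/8}$.

**Case 2: $D=k/\alpha-2\beta>d$.** Let $U$ be the part of $W$ with frequencies $|\omega|\ge r^{-1/\alpha}$. Its coordinate variance is $\tau^2\asymp r^2$, and its spectral density is $O(r^{2+k/\alpha})$. Condition on $\sigma$ and on $W-U$. Then

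$$
\int pf_{W,\sigma}=\int_I(\phi_\sigma*p)(W(x))\,dx
$$

is a $CK$-Lipschitz function of $U\in L^2(I)$. Its conditional mean is at most $\|\phi_\tau*p\|_\infty\le\delta$. By (A.11) and (G4),

$$
\Pi(\mathcal N_j)\le2\exp(-c\delta^2K^{-2}r^{-2-k/\alpha}),
$$

which gives (A.10).

**Case 3: $D=2sd/k-2s_*>d$ and $s_*=\beta+1$.** Let $t=c_1\delta/K$ and $R=c_2tK^{sd/k}$, and let $\mathcal S(R,t)$ be the set in (G3). We cover $\{f_{\mu,\sigma}:\mu\in\mathcal S(R,t),\ \sigma>0\}$ in the seminorm $|\cdot|_j$, using three facts:

- The ball of radius $R$ in $H^s(I)$ has a supremum norm $t$-net of logarithmic size $O((R/t)^{k/s})$ (Birman and Solomyak, 1967).
- By Bernstein's inequality, $|f_{\mu,\sigma}-f_{\mu',\sigma}|_j\lesssim K\|\mu-\mu'\|_\infty$.
- The scale $\sigma$ enters only through the multipliers $z^{|\xi|^2}$, $\xi\in\Xi_j$, where $z=e^{-2\pi^2\sigma^2}\in(0,1)$. A grid of $K^C$ values of $z$ therefore suffices.

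For small $c_1$, and then small $c_2$, we obtain a cover by fewer than $e^{N/8}/2$ balls of radius $\delta$. Each ball meets at most one $\mathcal A_\zeta$, so some $\mathcal A_\zeta$ meets none. By the choice of $\mathcal A^{(j)}$,

$$
\Pi(\mathcal A^{(j)})\le P(W\notin\mathcal S(R,t)).
$$

Here $R^2\asymp K^Dj^{-4}$. The condition $D>d$ means $(\beta+1)k/\alpha<d$, so $t^{-k/\alpha}=o(R^2)$. Now (G3) gives (A.10).

**Case 4: $D=2sd/k-2s_*>d$ and $s_*=\max(s,1)$.** Let $R=\theta r^{-D/2}$, where $\theta$ is a small constant. Here $k/\alpha<d<D$, so (G3) gives $P(W\notin\mathcal S(R,r))\le e^{-cR^2}$. It suffices to show that no $\mu\in\mathcal S(R,r)$ and $\sigma>0$ have $f_{\mu,\sigma}\in\mathcal N_j$.

Suppose otherwise, and take $u$ with $\|u\|_{H^s}\le R$ and $\|\mu-u\|_\infty\le r$. By (A.11), $\sigma\le r$. We will find a partition of $I$ into cubes of side $h$, and a union $I'$ of these cubes, such that

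$$
|I'|\ge7/8,\qquad\|u-\bar u\|_{L^2(I')}\lesssim r,\qquad h^{-k}\lesssim\theta^{k/s}r^{-d}. \tag{A.12}
$$

Here $\bar u$ is the cube-wise average of $u$, and the constants do not depend on $\theta$.

This gives a contradiction. By (A.12) and Markov's inequality, a draw from $f_{\mu,\sigma}$ lies within $Cr$ of one of the $h^{-k}$ values of $\bar u$ with probability at least $1/2$. The same set has $f_0$-mass $O(\theta^{k/s})$, which is below $1/4$ for small $\theta$. This is incompatible with $\|f_{\mu,\sigma}-f_0\|_1\le\delta$.

It remains to prove (A.12). If $s\le1$, take $I'=I$ and $1/h=\lceil(R/r)^{1/s}\rceil$. The fractional Poincaré inequality gives $\|u-\bar u\|_2\lesssim h^sR\le r$. Since $R/r=\theta r^{-sd/k}$, (A.12) holds.

If $s>1$, then $R=\theta r^{-s(d/k-1)}$. First use cubes of side $h_1$, where $1/h_1=\lceil(C_1R)^{1/s}\rceil$. By the Bramble–Hilbert lemma (Dupont and Scott, 1980), there is a piecewise polynomial $P$ of degree less than $s$ with

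$$
\|u-P\|_2+h_1\|\nabla(u-P)\|_2\le Ch_1^sR\le1/(400d),
$$

for a large constant $C_1$. The gradient is taken cube by cube. We have

$$
|\hat\nu_\mu(e_i)|\ge|\hat f_{\mu,\sigma}(e_i)|\ge1-1/(64d)-\delta.
$$

Hence $|\int_Ie^{2\pi\mathrm iP_i}|\ge1-1/(16d)$ for each coordinate $i$ and large $j$. So the average of $e^{2\pi\mathrm iP_i}$ has modulus at most $1/2$ on at most a fraction $1/(8d)$ of the cubes. Let $I'$ be the union of the cubes on which all $d$ averages have modulus above $1/2$. Then $|I'|\ge7/8$.

For a real polynomial $q=\sum_mq_mx^m$ of degree at most $L$, the van der Corput estimate of Carbery, Christ and Wright (1999) states that

$$
\Big|\int_Ie^{\mathrm iq}\Big|\le C_{L,k}\Big(\sum_{m\ne0}|q_m|\Big)^{-1/L}.
$$

Rescaling each cube of $I'$ to $I$, we conclude that $|\nabla P|\lesssim1/h_1$ on $I'$. Therefore $\|\nabla u\|_{L^2(I')}\lesssim1/h_1$. Subdivide into cubes of side $h=h_1/\lceil1/r\rceil$. The Poincaré inequality gives $\|u-\bar u\|_{L^2(I')}\lesssim r$, and $h^{-k}\lesssim R^{k/s}r^{-k}=\theta^{k/s}r^{-d}$. This proves (A.12).

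The four cases cover (3.1), and none of them uses the form of the prior on $\sigma$. ∎

### A.6 Proof of Theorem 3.2

Let $\mathcal K(\epsilon)$ be the set of densities $f$ with $\int f_0\log(f_0/f)\le\epsilon^2$ and $\int f_0\log^2(f_0/f)\le\epsilon^2$. Since $f_0$ is bounded below, $\mathcal K(\epsilon)$ contains all densities within $c\epsilon$ of $f_0$ in supremum norm. We have $\epsilon_n^{-D/\beta}=n\epsilon_n^2$. So Theorem 3.1(a) gives

$$
\Pi(\mathcal K(\tilde\epsilon_n))\ge e^{-n\tilde\epsilon_n^2},\qquad\tilde\epsilon_n=\epsilon_n\log^{C_1}n, \tag{A.13}
$$

for a large $C_1$.

**Part (a).** Let $\mathcal F_n=\{f_{\mu,\sigma}:\sigma\ge\sigma_n\}$, where $\sigma_n^{-d}=C_2n\tilde\epsilon_n^2$. By P2, $\Pi(\mathcal F_n^c)\le e^{-5n\tilde\epsilon_n^2}$ for large $C_2$.

Each $f\in\mathcal F_n$ is uniformly within $1/n$ of its Fourier truncation at frequency $(\log n)/\sigma_n$, and its Fourier coefficients are bounded by one. Since $d_H^2\le\|\cdot\|_1$, the Hellinger entropy of $\mathcal F_n$ at any radius above $\epsilon_n$ is $O(n\tilde\epsilon_n^2\log^{d+1}n)$.

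These two bounds and (A.13) are the hypotheses of the contraction theorem of Ghosal, Ghosh and van der Vaart (2000), in the form of Ghosal and van der Vaart (2001, Theorem 2.1). It gives the rate $\tilde\epsilon_n\log^{(d+1)/2}n$.

**Part (b).** Take $f_0$ from Theorem 3.1(b). Since $\|\cdot\|_1\le2d_H$, the Hellinger ball of radius $\epsilon_n\log^{-C}n$ has prior mass at most $e^{-3n\tilde\epsilon_n^2}$ when $C$ is large. Sets whose prior mass is at most $e^{-2n\tilde\epsilon_n^2}\Pi(\mathcal K(\tilde\epsilon_n))$ have expected posterior mass tending to zero (see Castillo, 2008, Lemma 1). By (A.13), this applies to the ball. ∎

### A.7 Proofs of Corollaries 4.1 and 4.2

The second term in (3.1) is at most $d$ exactly when $\alpha\ge k/(2\beta+d)$. Put $x=\alpha d/k$. The third term is at most $d$ exactly when $x\le\beta+1$ and $x\le\max(1,s)$. Moreover, $x\le s$ is equivalent to $x\le kd/\{2(d-k)\}$. This gives the interval in Corollary 4.1. It always contains $k/d$, and both endpoints tend to $k/d$ as $\beta\to0$.

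For Corollary 4.2, the stationary Ornstein–Uhlenbeck process $dX=-\frac12X\,dt+dB$ satisfies P1 with $\alpha=1/2$, so $s=s_*=1$. By Girsanov's theorem and Itô's formula, its log-likelihood ratio against Brownian motion started from $N(0,I_d)$ is at most $C(1+\|X\|_\infty^2)$ in absolute value. By Fernique's theorem, each of the two likelihood ratios has a finite moment of some order greater than one. Hölder's inequality then gives $P(E)\le CP'(E)^c$ for all events $E$, with the two laws in either order.

Hence Theorem 3.1 transfers to Brownian motion. The proof of Theorem 3.2 uses only Theorem 3.1 and P2. ∎

## Appendix B. Auxiliary results

We first list the standard Gaussian facts that we use; see Lifshits (2012) for background. Let $X$ be a field on $I$ with independent centred stationary Gaussian coordinates and common spectral density $S_X\le S$. Its Cameron–Martin norm satisfies $\|v\|_X^2\lesssim\int|\hat v|^2/S_X$, for any extension of $v$ to $\mathbb R^k$. For $X=W$, this norm is equivalent to that of $H^s(I)$.

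**(G1) Shifts.** Let $\mathcal V$ be a finite set of functions with $\|v\|_X\le R$. Suppose that on an event $E$ we have $X+v\in\mathcal A$ for some $v\in\mathcal V$. Then

$$
P(X\in\mathcal A)\ge P(E)^2\,|\mathcal V|^{-2}e^{-R^2}.
$$

Indeed, some fixed $v$ has $P(X+v\in\mathcal A)\ge P(E)/|\mathcal V|$. The Cameron–Martin formula and the Cauchy–Schwarz inequality give $P(X+v\in\mathcal A)^2\le e^{R^2}P(X\in\mathcal A)$.

**(G2) Small balls.** For $t\le1$, $P(\|X\|_\infty\le t)\ge\exp(-Ct^{-k/\alpha})$. For the Matérn field this is Lemma 3 of van der Vaart and van Zanten (2011). The general case follows from Anderson's inequality.

**(G3) Borell's inequality.** Let $\mathcal S(R,t)$ be the set of functions within uniform distance $t$ of $\{\|u\|_{H^s}\le R\}$. If $t\le1$ and $R^2\ge Ct^{-k/\alpha}$ for a large $C$, then (G2) and Borell's inequality give $P(W\notin\mathcal S(R,t))\le e^{-cR^2}$.

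**(G4) Concentration.** The covariance operator of $X$ on $L^2(I)$ has norm $O(\sup S_X)$. So if $F$ is $L$-Lipschitz on $L^2(I)$,

$$
P(|F(X)-\mathbb EF(X)|>t)\le2\exp\{-ct^2/(L^2\sup S_X)\}.
$$

**(G5) Suprema.** Let $\alpha<1$, let $\ell$ be large, and let $\rho,h_J\in[e^{-C\ell},1]$. Then $P([X]>\ell)\le e^{-c\ell^2}$, with $[\cdot]$ as in §A.4. If $\int S_X\lesssim\rho^2$, then also $P(\|X\|_\infty>\ell\rho)\le e^{-c\ell^2}$.

To see this, note that $\mathbb E|X(x)-X(x')|^2\lesssim|x-x'|^{2\alpha}$. Thus $[X]$ and $\|X\|_\infty/\rho$ are suprema of Gaussian processes with bounded variance. Their means are $O(\sqrt\ell)$ by Dudley's bound, and Gaussian concentration gives the claims.

For a probability measure $\nu$ and a function $q$ on $\mathbb T^d$, put

$$
\Gamma_K(\nu)=K^d\sup_y\nu\{z:|z-y|\le1/K\},\qquad q^*(y)=\sup_{|z-y|\le a/K}|q(z)|.
$$

Here $a$ is any fixed constant, and $a=1$ in §A.3.

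**Lemma B.1.** *Let $K\ge2$, let $\nu,\nu'$ be probability measures on $\mathbb T^d$, and let $g$ be a density with $1/B\le g\le B$.*

*(i) For $q\in\mathcal T_{2K}$, $\int q^*d\nu\lesssim\Gamma_K(\nu)\|q\|_1$.*

*(ii) If $\nu$ and $\nu'$ can be coupled to within distance $t\le a/K$ almost surely, then $\|\nu-\nu'\|_{(K)}\lesssim\Gamma_K(\nu)\,t$.*

*(iii) $\Gamma_K(\nu)\lesssim B+K\|\nu-g\|_{(K)}$.*

*(iv) There are $M\ge1$ and $c>0$, depending only on $B$ and $d$, such that $\|\nu-g\|_{(MK)}\le c/K$ implies $\int|\nabla p|\,d\nu\ge\|\nabla p\|_1/(4B)$ for all $p\in\mathcal T_K$.*

*(v) Let $\lambda=\nu-\nu'$, and suppose that $\tau\le1$, $\tau K\gtrsim\ell$ and $K\le e^{C\ell}$, with $\ell$ large. Then for every $K'$,*

$$
\|\phi_\tau*\lambda\|_{(K')}\le2\|\lambda\|_{(K)}+e^{-c\ell^2},\qquad\|\phi_\tau*\lambda\|_\infty\lesssim\tau^{-1}\|\lambda\|_{(K)}+e^{-c\ell^2}.
$$

*Proof.* (i) Let $V$ be a Schwartz function with $\hat V=1$ on $[-2,2]^d$, and let $V_K$ be the periodization of $K^dV(K\cdot)$. Then $q=q*V_K$, so $q^*\le|q|*V_K^*$. The rapid decay of $V$ gives $\sup_z\int V_K^*(y-z)\,d\nu(y)\lesssim\Gamma_K(\nu)$.

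(ii) We have $|\int p\,d(\nu-\nu')|\le t\int(\nabla p)^*d\nu$. Apply (i) to each partial derivative.

(iii) The product Fejér kernel $F_K\in\mathcal T_K$ is a density. It has $\|\nabla F_K\|_1\lesssim K$, and $F_K\gtrsim K^d$ within distance $c/K$ of the origin. The claim follows from $F_K*\nu\le B+CK\|\nu-g\|_{(K)}$.

(iv) Let $\|\nabla p\|_1=1$ and $c\le1$. By (i) and (iii),

$$
\int|\nabla p(y+z)-\nabla p(y)|\,d\nu(y)\lesssim B\min(1,K|z|).
$$

Since $\int_{|z|>x}F_{MK}\lesssim1/(MKx)$, averaging against $F_{MK}$ gives

$$
\int|\nabla p|\,d\nu\ge\int|\nabla p|\,(F_{MK}*\nu)-CBM^{-1/2}.
$$

Also $F_{MK}*\nu\ge1/B-CMc$. Choose $M$ large and then $c$ small.

(v) Write $\phi_\tau=\phi'+\phi''$, where $\phi'$ is the projection on $\mathcal T_K$. Summing the Gaussian Fourier coefficients gives $\|\phi''\|_{C^1}\le e^{-c\ell^2}$. Hence $\|\phi'\|_1\le2$ and $\|\nabla\phi'\|_1\lesssim1/\tau$.

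For the first bound, let $p$ have mean zero and $\|\nabla p\|_1\le1$, so that $\|p\|_1\lesssim1$. Then $\phi'*p\in\mathcal T_K$ has gradient of $L^1$ norm at most $2$, and $\|\phi''*p\|_\infty\lesssim e^{-c\ell^2}$. For the second bound, test $\lambda$ against translates of $\phi'$ and $\phi''$. ∎

The last lemma concerns the iteration of Kruijer, Rousseau and van der Vaart (2010). Let $\Phi_r$ denote convolution with $\phi_r$, with $\Phi_0$ the identity. Put $m=\lceil\beta\rceil$ and

$$
g_r=\sum_{i=0}^m(1-\Phi_r)^if_0.
$$

**Lemma B.2.** *Assume F. For small $r$, the functions $g_r$ are densities, uniformly bounded below and uniformly bounded in $C^\beta$. Moreover $\|\phi_r*g_r-f_0\|_\infty\lesssim r^\beta$. If $0\le\rho<r$ and $\tau^2=r^2-\rho^2$, then*

$$
\sup_K\|\phi_\tau*g_r-g_\rho\|_{(K)}\lesssim r^{\beta+1}.
$$

*Proof.* The operator $\Phi_r$ preserves integrals and is a contraction on $C^\beta$, and $g_r\to f_0$ uniformly as $r\to0$. This gives the first assertion.

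We can write $\phi_\tau*g_r-g_\rho=\Lambda*f_0$. Here $\Lambda$ is a linear combination, with fixed coefficients, of centred Gaussian laws on $\mathbb R^d$ of variance $O(r^2)$, possibly degenerate. With $x=2\pi^2r^2|\xi|^2$ and $x'=2\pi^2\rho^2|\xi|^2$,

$$
\hat\Lambda(\xi)=e^{x'}\big\{(1-e^{-x'})^{m+1}-(1-e^{-x})^{m+1}\big\}=O(|\xi|^{2m+2})\qquad\text{as }\xi\to0 .
$$

So the moments of $\Lambda$ up to order $2m+1$ vanish. Taylor's theorem gives $\|\Lambda*V\|_\infty\lesssim r^\kappa\|V\|_{C^\kappa}$ for $\kappa\in\{\beta,\beta+1\}$. Taking $\rho=0$ and $V=f_0$ proves the uniform bound.

By the Schauder estimates, $f_0=1+\operatorname{div}V$ with $V=\nabla\Delta^{-1}(f_0-1)\in C^{\beta+1}$. Hence

$$
\int p\,(\Lambda*f_0)=-\int\nabla p\cdot(\Lambda*V)\lesssim r^{\beta+1}\|\nabla p\|_1 . \qquad ∎
$$

## References

Birman, M. Sh. and Solomyak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* 73.

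Bondarenko, A., Radchenko, D. and Viazovska, M. (2013). Optimal asymptotic bounds for spherical designs. *Ann. of Math.* 178.

Carbery, A., Christ, M. and Wright, J. (1999). Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.* 12.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.* 2.

Cordero-Erausquin, D. (1999). Sur le transport de mesures périodiques. *C. R. Acad. Sci. Paris* 329.

de Jonge, R. and van Zanten, J. H. (2010). Adaptive nonparametric Bayesian inference using location-scale mixture priors. *Ann. Statist.* 38.

Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34.

Ehler, M. (2026). Optimal asymptotic bounds for design curves on manifolds. arXiv:2611.01895.

Ehler, M., Gräf, M., Neumayer, S. and Steidl, G. (2021). Curve based approximation of measures on manifolds by discrepancy minimization. *Found. Comput. Math.* 21.

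Ehler, M. and Gröchenig, K. (2023). t-design curves and mobile sampling on the sphere. arXiv:2306.13152.

Geman, D. and Horowitz, J. (1980). Occupation densities. *Ann. Probab.* 8.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28.

Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29.

Kruijer, W., Rousseau, J. and van der Vaart, A. W. (2010). Adaptive Bayesian density estimation with location-scale mixtures. *Electron. J. Stat.* 4.

Kundu, S. and Dunson, D. B. (2014). Latent factor models for density estimation. *Biometrika* 101.

Kwon, H. K. and Chae, M. (2024). Minimax optimal density estimation using a shallow generative model with a one-dimensional latent variable. *AISTATS*, PMLR 238.

Lawrence, N. (2005). Probabilistic non-linear principal component analysis with Gaussian process latent variable models. *J. Mach. Learn. Res.* 6.

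Lifshits, M. (2012). *Lectures on Gaussian Processes*. Springer.

Manole, T., Balakrishnan, S., Niles-Weed, J. and Wasserman, L. (2024). Plugin estimation of smooth optimal transport maps. *Ann. Statist.* 52; arXiv:2107.12364.

Pati, D., Bhattacharya, A. and Dunson, D. B. (2011). Posterior convergence rates in non-linear latent variable models. arXiv:1109.5000.

Plummer, S., Zhou, S., Bhattacharya, A., Dunson, D. and Pati, D. (2020). Statistical guarantees for transformation based models with applications to implicit variational inference. arXiv:2010.14056.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* 48.

van der Vaart, A. W. and van Zanten, J. H. (2008). Rates of contraction of posterior distributions based on Gaussian process priors. *Ann. Statist.* 36.

van der Vaart, A. W. and van Zanten, J. H. (2009). Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *Ann. Statist.* 37.

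van der Vaart, A. W. and van Zanten, J. H. (2011). Information rates of nonparametric Gaussian process methods. *J. Mach. Learn. Res.* 12.

Zhou, S., Pati, D., Bhattacharya, A. and Dunson, D. (2017). Adaptive posterior convergence rates in non-linear latent variable models. arXiv:1701.07572.
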